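# A Short Proof of Optimality for De-anonymization by Matching Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*— Unnikrishnan and Naini studied how to match K anonymized histograms to K labeled strings when the data are independent i.i.d. strings of a common length n on a finite alphabet. They proved that a threshold test based on minimum weight matching has error exponent at least λ. They also proved that it rejects only on observations rejected by every histogram-based test whose error probabilities are at most $2^{-\lambda n}$ for all source distributions. We give a short, self-contained proof of this theorem with the same threshold. Both conclusions are read off from one two-sided bound on the largest probability that a hypothesis can give to the observed histograms. That bound needs only the inequality of arithmetic and geometric means and Bayes' billiard argument. No entropy calculation, factorial estimate or large deviations theorem is used. The same bound shows that, under the same error constraint, tests that randomize or use the full strings can lower the rejection probability by at most a fraction $2(n+1)^{-2K}$.**

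## I. Introduction

Removing names from a dataset often fails to protect the people in it. Movie ratings [1] and mobility traces [2] can both be linked to individuals with little side information. Unnikrishnan and Naini [3] showed that the risk persists when only a histogram of each user's data is published. They modeled the attack as a test among $K!$ composite hypotheses, one for each matching of histograms to users, with the option of declaring no match. Their main result [3, Theorem 3.3] says that it is asymptotically optimal to output the lightest matching in a certain weighted bipartite graph, unless the second lightest matching falls below a threshold.

This line of work goes back to Hoeffding [4] and Gutman [5]. The proof in [3] follows Gutman and imports the textbook bounds on the probability of a type class [6, Ch. 11]. The closest later work is that of Unnikrishnan [7], who allows partially overlapping sets of users and relies on the same bounds together with Sanov's theorem. Zhou et al. [8] quantify the tradeoff between errors and rejections, and sequential and low-complexity tests appear in [9], [10]. Grootveld, Chen and Gandikota [11] streamline the analysis of the related one-sample and two-sample problems, again using Sanov's theorem.

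In this paper we prove the theorem of [3] from first principles. We compute the largest probability that a hypothesis can give to the observed histograms. It is an exponential in the weight of the matching, times a factor that is the same for all hypotheses. This factor is a probability, so it is at most one, and this gives the error exponent. A symmetry argument shows that it is at least the reciprocal of the number of possible observed collections of histograms, and this gives the minimality of the rejection region.

The ingredients are classical, and our contribution is the shorter route through them. Refuting a competing test on a single type class, with the sources set to the pooled empirical distributions, is the idea of [5] and [3]. The likelihood identity (11) is standard [6, Ch. 11]. The symmetry argument is due to Bayes [12]; see [13] for its multinomial form. The uniform mixture behind it is familiar in universal coding [6, Ch. 13], and the bound it yields is known.

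Section II fixes the model, Section III states the results, Section IV compares the proofs, and Section V concludes. The appendix contains the complete argument.

*Notation:* Let $\mathsf Z$ be a finite alphabet and $\mathcal P(\mathsf Z)$ the set of distributions on it. A string $s$ has empirical distribution, or *type*, $\Gamma_s$. Its *type class* $T_s$ consists of the strings with the same length and type. For $q\in\mathcal P(\mathsf Z)$ we write $q(s)=\prod_t q(s_t)$, so that $T_s$ has probability $q(T_s)=|T_s|\,q(s)$ under i.i.d. sampling from $q$. Logarithms are binary, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. Let $N$ be the number of types of strings of length $n$. A type is determined by $|\mathsf Z|-1$ counts in $\{0,\dots,n\}$, so

$$N\le (n+1)^{|\mathsf Z|-1}. \tag{1}$$

## II. Problem Statement

Fix $K\ge2$, $n\ge1$ and $\lambda>0$. The adversary observes unlabeled strings $\underline x=(x_1,\dots,x_K)$ and labeled strings $\underline y=(y_1,\dots,y_K)$, all in $\mathsf Z^n$. List the permutations of $\{1,\dots,K\}$ as $\pi_1,\dots,\pi_M$, where $M=K!$. Hypothesis $H_i$ says that source $k$ produced $x_{\pi_i(k)}$ and $y_k$. If the source distributions are $p=(p_1,\dots,p_K)$, the law of the data is

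$$\mathsf P_{i,p}(\underline x,\underline y)=\prod_{k=1}^K p_k(x_{\pi_i(k)})\,p_k(y_k). \tag{2}$$

A decision rule $\Omega=(\Omega_1,\dots,\Omega_M,\Omega_R)$ is a partition of the data space. It outputs $H_j$ on $\Omega_j$ and rejects all hypotheses on $\Omega_R$. Its error probability $P_\Omega(e/H_i)$ is the $\mathsf P_{i,p}$-probability that it outputs some $H_j$ with $j\ne i$. Rejection does not count as an error. The constraint placed on competing rules is

$$P_\Omega(e/H_i)\le 2^{-\lambda n}\quad\text{for all } i \text{ and all } p\in\mathcal P(\mathsf Z)^K. \tag{3}$$

By a *class* we mean a set $T=T_{x_1}\times\dots\times T_{x_K}\times T_{y_1}\times\dots\times T_{y_K}$. The data space splits into $N^{2K}$ classes. A rule is *based on empirical distributions* if each of its regions is a union of classes.

## III. Proposed Proof

We first recall the test of [3]. For $u,v\in\mathsf Z^n$ put

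$$w(u,v)=D\big(\Gamma_u\,\|\,\tfrac12(\Gamma_u+\Gamma_v)\big)+D\big(\Gamma_v\,\|\,\tfrac12(\Gamma_u+\Gamma_v)\big). \tag{4}$$

The weight of hypothesis $H_i$ is

$$D(H_i)=\sum_{k=1}^K w(x_{\pi_i(k)},y_k), \tag{5}$$

which is constant on each class. Let $\widehat H$ be a hypothesis of least weight, and $\widetilde H$ one of least weight among the others. Ties may be broken in any way. Set

$$\widetilde\lambda=\lambda-\frac{2K|\mathsf Z|\log(n+1)}{n}.$$

The rule $\Lambda$ has regions

$$\Lambda_i=\{D(\widetilde H)\ge\widetilde\lambda,\ \widehat H=H_i\},\qquad \Lambda_R=\{D(\widetilde H)<\widetilde\lambda\}.$$

Everything we need to know about the weights is in the following lemma.

*Lemma 3.1:* For every class $T$ and every $i$, with $D(H_i)$ evaluated on $T$,

$$N^{-2K}\,2^{-nD(H_i)}\ \le\ \max_{p}\mathsf P_{i,p}(T)\ \le\ 2^{-nD(H_i)}. \tag{6}$$

□

The upper bound says that a hypothesis of large weight makes $T$ unlikely for every choice of sources. The lower bound says that a hypothesis of small weight makes $T$ too likely to ignore for some choice of sources. These two statements give the two halves of the theorem.

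*Theorem 3.2 ([3, Theorem 3.3]):* For all $n$, $i$ and $p\in\mathcal P(\mathsf Z)^K$,

$$P_\Lambda(e/H_i)\le (n+1)^{4K|\mathsf Z|}\,2^{-\lambda n}, \tag{7}$$

and hence

$$\limsup_{n\to\infty}\frac1n\log P_\Lambda(e/H_i)\le-\lambda. \tag{8}$$

Moreover, for every $n$, every rule $\Omega$ that is based on empirical distributions and satisfies (3) has

$$\Lambda_R\subset\Omega_R. \tag{9}$$

□

In [3], statement (8) is written with a limit. It must be read as an upper limit, since the limit need not exist (see Section IV-C).

To justify restricting attention to empirical distributions, [3] uses a separate majority-vote lemma. Lemma 3.1 compares $\Lambda$ with unrestricted rules directly, at every length and without changing the threshold.

*Corollary 3.3:* Let $\Omega$ be any rule satisfying (3), possibly randomized and possibly depending on the full strings. Then for all $i$ and $p$,

$$\mathsf P_{i,p}\{\Omega\text{ rejects}\}\ \ge\ \big(1-2(n+1)^{-2K}\big)\,\mathsf P_{i,p}(\Lambda_R). \tag{10}$$

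□

All three results are proved in the appendix.

## IV. Comparison and Remarks

### A. What Has Been Removed

The proofs in [3] and [7] start from a two-sided estimate for the probability of a type class. In [6], its lower half is derived from an estimate of the size of the class, which in turn rests on a comparison of multinomial probabilities through an inequality for factorials. Here that chain is replaced by one paragraph about random points on an interval.

Beyond this imported estimate, [3] proves the error bound by an entropy calculation over strings. It proves (9) through two auxiliary families of regions and a chain of inclusions between their unions and intersections. In [7], the treatment of unknown sources rests on an additional large deviations lemma for pairs of empirical distributions. None of these steps is needed here. Given (6), the error bound is a count of classes. The inclusion (9) is the observation that any decision is wrong for at least one of $\widehat H$ and $\widetilde H$.

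The count also repairs a small slip. The last step of the error bound in [3] treats

$$\sum_{\underline x,\underline y}\ \prod_k\Gamma_{x_k}(x_k)\,\Gamma_{y_k}(y_k)$$

as being at most one, although constant strings alone contribute $|\mathsf Z|^{2K}$. The sum is at most $N^{2K}$, so the exponent claimed there is unaffected.

### B. What Cannot Be Removed

The only estimate we use besides the inequality of means is a lower bound on $c=\max_q q(T_s)$. Such a bound is implied by the theorem itself.

Take a nonconstant $s\in\mathsf Z^n$, so that $c<1$, and define $\lambda$ by $2^{-\lambda n}=c^{2K}$. The rule that outputs $H_1$ on $T=T_s\times\dots\times T_s$ and rejects elsewhere satisfies (3). All weights vanish on $T$, so (9) forces $\widetilde\lambda\le0$. This says exactly that $c\ge(n+1)^{-|\mathsf Z|}$.

### C. The Upper Limit

Take $K=3$, $\mathsf Z=\{a,b,c\}$ and $\lambda=1$. Let $p_1=p_2$ be the point mass at $a$, let $p_3$ be uniform on $\{b,c\}$, and let the true matching be the identity. Almost surely, the identity and the transposition $(1\,2)$ both have weight $w(x_3,y_3)\le2$, and the other matchings have weight $4$.

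Break the tie in favor of the identity exactly when $n$ is even. The error probability is then zero for even $n$. For odd $n$ it is at least $4^{-n}$, because an error occurs when $x_3=b^n$ and $y_3=c^n$. Thus the sequence in (8) has no limit.

## V. Conclusion

For i.i.d. sources on a finite alphabet, both parts of the optimality theorem of [3] follow from the single estimate (6). So does the comparison with randomized rules and rules that see the full strings.

The proofs use little about permutations. Suppose there are $r$ strings of length $n$, and each of at least two hypotheses pairs off some of them, with every unpaired string having its own unknown distribution. This covers the partial matchings of [7]. An unpaired string contributes no weight and one factor $\Gamma_s(T_s)$ to (13) below. The three results and their proofs therefore hold with $2K$ replaced by $r$, including in $\widetilde\lambda$.

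## Appendix

We begin with two facts about a single string.

*Lemma A.1:* For every string $s$ of any length $m\ge1$ and every $q\in\mathcal P(\mathsf Z)$,

$$q(s)=2^{-mD(\Gamma_s\|q)}\,\Gamma_s(s)\le\Gamma_s(s). \tag{11}$$

For every $s\in\mathsf Z^n$,

$$1/N\le\Gamma_s(T_s)\le1. \tag{12}$$

□

*Proof:* The $m$ ratios $q(s_t)/\Gamma_s(s_t)$ have geometric mean $2^{-D(\Gamma_s\|q)}$, by the definition of divergence. Their arithmetic mean is $\sum_{z:\Gamma_s(z)>0}q(z)\le1$. This proves (11).

The upper bound in (12) holds because $\Gamma_s(T_s)$ is a probability. For the lower bound, identify $\mathsf Z$ with $\{1,\dots,d\}$. Drop $n$ white points and $d-1$ red points independently and uniformly on $[0,1]$. The red points cut $[0,1]$ into $d$ intervals. Let $Q(z)$ be the length of the $z$-th interval, and $S_t$ the index of the interval containing the $t$-th white point dropped. Given the red points, the string $S=(S_1,\dots,S_n)$ is i.i.d. with law $Q$.

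Now read the colors from left to right. All orderings of the points are equally likely, so all color patterns are equally likely. Patterns correspond one-to-one to the $N$ types, since the numbers of white points in the $d$ intervals are the letter counts of $S$. Therefore

$$\frac1N=\Pr\{S\in T_s\}=\mathsf E\,[Q(T_s)]\le\Gamma_s(T_s),$$

where the last step is (11) multiplied by $|T_s|$. ∎

### A. Proof of Lemma 3.1

Let $u,v\in\mathsf Z^n$. Their concatenation has type $\mu=\frac12(\Gamma_u+\Gamma_v)$. Apply the inequality in (11) to the concatenation, and then the identity in (11) to $u$ and to $v$:

$$\max_q q(u)\,q(v)=\mu(u)\,\mu(v)=2^{-nw(u,v)}\,\Gamma_u(u)\,\Gamma_v(v).$$

Multiplying by $|T_u||T_v|$ gives

$$\max_q q(T_u)\,q(T_v)=2^{-nw(u,v)}\,\Gamma_u(T_u)\,\Gamma_v(T_v).$$

Take $(\underline x,\underline y)\in T$. By (2), $\mathsf P_{i,p}(T)=\prod_k p_k(T_{x_{\pi_i(k)}})\,p_k(T_{y_k})$. Each $p_k$ can be optimized separately, so

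$$\max_p\mathsf P_{i,p}(T)=2^{-nD(H_i)}\prod_{k=1}^K\Gamma_{x_k}(T_{x_k})\,\Gamma_{y_k}(T_{y_k}). \tag{13}$$

By (12), the product lies between $N^{-2K}$ and $1$. ∎

### B. Proof of Theorem 3.2

By definition, $2^{-n\widetilde\lambda}=(n+1)^{2K|\mathsf Z|}\,2^{-\lambda n}$, and by (1), $N^{2K}\le(n+1)^{2K|\mathsf Z|}$.

If $\Lambda$ errs under $H_i$, then $H_i\ne\widehat H$, so $D(H_i)\ge D(\widetilde H)\ge\widetilde\lambda$. By (6), every class on which $D(H_i)\ge\widetilde\lambda$ has probability at most $2^{-n\widetilde\lambda}$. There are at most $N^{2K}$ such classes. This gives (7), and hence (8).

For (9), note that $\Lambda_R$ is a union of classes. Suppose $\Omega$ outputs some $H_j$ on a class $T\subset\Lambda_R$. At least one of $\widehat H$ and $\widetilde H$ differs from $H_j$; call it $H_i$. Then $D(H_i)<\widetilde\lambda$ on $T$. For the maximizing $p$ in (6),

$$P_\Omega(e/H_i)\ge\mathsf P_{i,p}(T)>N^{-2K}\,2^{-n\widetilde\lambda}\ge2^{-\lambda n},$$

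contradicting (3). So $\Omega$ rejects on every class contained in $\Lambda_R$. ∎

### C. Proof of Corollary 3.3

Fix a class $T\subset\Lambda_R$. Let $a_j$ be the probability that $\Omega$ outputs $H_j$ when the data are uniform on $T$. Every $\mathsf P_{i,p}$ is constant on $T$. Hence the probability that the data lie in $T$ and $\Omega$ outputs $H_j$ is $a_j\mathsf P_{i,p}(T)$.

If $H_i$ is $\widehat H$ or $\widetilde H$, then (3), (6) and (1) give

$$2^{-\lambda n}\ \ge\ N^{-2K}\,2^{-n\widetilde\lambda}\sum_{j\ne i}a_j\ \ge\ (n+1)^{2K}\,2^{-\lambda n}\sum_{j\ne i}a_j .$$

Every index $j$ occurs for at least one of the two choices of $i$. Adding the two inequalities therefore gives $\sum_{j=1}^M a_j\le2(n+1)^{-2K}$. So, under any $\mathsf P_{i,p}$, the probability that the data lie in $T$ and $\Omega$ rejects is at least $(1-2(n+1)^{-2K})\,\mathsf P_{i,p}(T)$. Summing over the classes $T\subset\Lambda_R$ proves (10). ∎
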